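# A Square-Root Law for Aggregation Depth in Personalized Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized decentralized federated learning (DFL) alternates local training with $J$ neighborhood aggregation steps. Raising $J$ strengthens collaboration, but so does lowering the learning rate, and the mixing weights can be redesigned as well. This paper determines how much of the benefit of depth such retuning can recover. We normalize the steady-state risk of isolated training to one. If some depth achieves risk $\varepsilon$ on a balanced network, then depth one with a retuned learning rate achieves $(4+o(1))\sqrt{\varepsilon}/\ln(1/\varepsilon)$. This bound is sharp, including the constant $4$, even when the shallow protocol may use any depth up to a fixed cap and choose its weights with knowledge of all client optima. A lower bound of the same order holds against arbitrary directed averaging with client-specific learning rates, on three-regular networks where logarithmic depth reaches $\varepsilon$. Finally, $k$ aggregation steps with signed weights improve the exponent from $1/2$ to $k/(k+1)$.

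## I. Introduction

Clients in a heterogeneous edge network need different models, yet each holds too little data to learn well alone. Mixing with neighbors reduces estimation noise while pulling each model away from its own optimum. Yin *et al.* [1] control this trade-off through the aggregation depth $J$, the number of times a similarity-weighted, column-stochastic matrix is applied per round. They derive a U-shaped error bound and minimize it under a hardware cap $J_{\max}$. In their experiments, moving from $J=1$ to $J=5$ raises the relative improvement from $2.11\%$ to $4.77\%$.

That comparison holds the learning rate, the number of epochs, and the weighting rule fixed. We ask whether depth still matters once all of these are retuned, and how much accuracy a depth cap can cost.

### A. Related Work and Motivations

Multiple gossip steps have mainly been studied for training a single shared model [2], [3]. There, a shallow protocol can remove its steady-state disagreement by shrinking the learning rate. With personalized targets, the same adjustment changes the estimator being computed. Multitask diffusion theory describes the resulting bias and variance [4], and recent work gives conditions under which coupling beats both local and global training [5]. A finite number of smoothing steps can likewise be beneficial in graph learning [6].

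The closest results compare spectral regularizers. Principal component regression and early-stopped gradient methods are within a constant factor of ridge regression [7], [8], while ridge can be polynomially worse [9]. Such dominance now extends to all monotone filters [10]. On graphs, Laplacian regularization is a mixture of heat kernels [11]. It attains minimax rates in dimensions below four, and its guarantees deteriorate in higher dimensions [12], [13].

These results suggest that depth can help when the weights are fixed. However, they analyze filters of a prescribed operator, whereas a network designer can cut links, direct them, or give them unrelated weights. To our knowledge, neither the exact worst-case cost of a depth cap nor a separation that survives this redesign was previously known.

### B. Contributions and Organization

We make three contributions.

- **A guarantee for depth one.** Any risk $\varepsilon$ reached by deep aggregation yields risk $(4+o(1))\sqrt\varepsilon/\ln(1/\varepsilon)$ at depth one, up to the imbalance of the weights. The bound does not involve the network size, spectral gap, or heterogeneity.
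- **Converses against redesigned protocols.** For every depth cap, a planar network attains this bound against all mean-preserving weights with dominant self-weights. A three-regular network attains its order against all bounded-range averaging rules with client-specific learning rates.
- **A remedy at the same cost per round.** Two steps with signed weights already give the exponent $2/3$.

Sections II and III specify the model and protocol. Section IV states the results, Section V evaluates the bounds, and Section VI concludes. All proofs are in the Appendix.

**Table I. Main Notation**

| Notation | Definition |
|---|---|
| $G$, $N$ | Communication graph and number of clients |
| $\Theta^*$, $Y$ | Population and empirical optima, one row per client |
| $W$, $J$, $p$ | Mixing matrix, depth, and local progress per round |
| $\chi$, $\omega$ | Imbalance and smallest self-weight of $W$ |
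| $H$, $\mathcal R$ | Steady-state operator and personalized risk |
| $\ell$ | $\ln(1/\varepsilon)$ |

## II. System Model

### A. Network and Data Model

The clients are the vertices of a connected undirected graph $G$. Client $i$ has a population optimum $\theta_i^*\in\mathbb R^M$ and a fixed dataset with empirical loss

$$
\mathcal L_i(\theta)=\tfrac12\|\theta-y_i\|^2,\qquad y_i=\theta_i^*+\xi_i .
$$

The sampling errors $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2=1$. The optima are arbitrary. Proposition 1 treats nonquadratic losses.

### B. Personalized Risk

Every protocol below converges to $HY$ for a deterministic matrix $H$. Its risk is

$$
\mathcal R=\frac1N\mathbb E\|HY-\Theta^*\|_F^2
=\frac1N\|(I-H)\Theta^*\|_F^2+\frac1N\|H\|_F^2. \tag{1}
$$

The two terms are the squared bias and the variance. Isolated training has $H=I$ and $\mathcal R=1$.

## III. Decentralized Training Protocol

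### A. Local Training

In each round, client $i$ takes $E$ full-gradient steps with learning rate $\eta\in(0,1]$. They map $\theta$ to $(1-p)\theta+py_i$, where $p=1-(1-\eta)^E$. Tuning $\eta$ and $E$ therefore amounts to choosing $p\in(0,1]$.

### B. Neighborhood Aggregation

Following [1], let $S_{ij}=S_{ji}\le S_{jj}=1$ be task similarities and let $\tau>0$ be a temperature. The *softmax matrix* has entries

$$
w_{ij}=\exp(S_{ij}/\tau)/d_j
$$

when $i=j$ or $i$ is adjacent to $j$, and zero entries otherwise. The normalizer $d_j$ makes column $j$ sum to one. Put $\chi=\max_jd_j/\min_jd_j$ and $\omega=\min_jw_{jj}$. Both $\chi$ and $1/\omega$ are at most one plus the maximum degree, and $\chi=1$ when $W$ is symmetric.

For any column-stochastic $W$, a round is

$$
\Theta_{r+1}=W^J\big((1-p)\Theta_r+pY\big). \tag{2}
$$

The iterates converge to $HY$, where

$$
H=\sum_{k\ge1}p(1-p)^{k-1}W^{Jk}=\phi_{J,p}(W),\qquad
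\phi_{J,p}(\lambda)=\frac{p\lambda^J}{1-(1-p)\lambda^J}. \tag{3}
$$

We write $\mathcal R(W,J,p)$ for the resulting risk. Our converses cover two classes of redesigned protocols.

**Definition 1 (Admissible Weights).** A matrix is *admissible* if it is nonnegative, column-stochastic, supported on the edges of $G$ and the diagonal, and satisfies $w_{jj}\ge w_{ij}$ for all $i,j$.

This class contains the softmax matrix for every similarity measure and temperature. It also allows asymmetric similarities and deleted links.

**Definition 2 ($K$-Hop Averaging Rule).** Such a rule iterates

$$
\Theta_{r+1}=P\big((I-\Pi)\Theta_r+\Pi Y\big).
$$

Here $\Pi=\operatorname{diag}(p_i)$ with arbitrary $p_i\in(0,1]$, and $P$ is any nonnegative row-stochastic matrix supported on pairs at distance at most $K$.

This class allows receiver-normalized weights, a different matrix in each of $K$ steps, and a separate learning rate at every client.

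## IV. Theoretical Analysis of Aggregation Depth

### A. Guarantee at Depth One

We first compare the two protocols on a single eigenvalue.

**Lemma 1 (Filter Comparison).** *Let $s=J/p$, $T\ge1/\omega$, and $p'=1/(Ts)$. For $\lambda\in[2\omega-1,1]$, the values $\phi=\phi_{J,p}(\lambda)$ and $\psi=\phi_{1,p'}(\lambda)$ satisfy*

$$
0\le1-\psi\le T(1-\phi),\qquad
|\psi|\le\min\Big\{1,\frac1{T\ln(1/|\phi|)}\Big\}.
$$

*Proof:* See Appendix A.

Slowing local training by the factor $T$ thus multiplies the squared bias by at most $T^2$ and leaves a variance of about $4/(T\ell)^2$. Balancing the two gives the upper bound.

**Theorem 1 (Square-Root Guarantee).** *Let $W$ be a softmax matrix with $\mathcal R(W,J,p)\le\varepsilon$ for some $J$ and $p$. If $\ell\sqrt\varepsilon\le2\omega^2$, then some $p'\in(0,1]$ satisfies*

$$
\mathcal R(W,1,p')\le(4+o(1))\,\chi\,\frac{\sqrt\varepsilon}{\ln(1/\varepsilon)} .
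$$

*The term $o(1)$ depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.*

*Proof:* See Appendix B.

The order of this guarantee does not depend on the losses being quadratic.

**Proposition 1 (Strongly Convex Losses).** *Let each $\mathcal L_i$ be $\mu$-strongly convex and $\mathrm L$-smooth, and put $\kappa=\mathrm L/\mu$. Suppose the vectors $\xi_i=-\nabla\mathcal L_i(\theta_i^*)/\mathrm L$ are independent and centered, with unit second moment. For symmetric $W$, $E=1$, and $\eta\le1/\mathrm L$, the steady-state mean squared error per client lies between $\frac14\mathcal R(W,J,\eta\mathrm L)$ and $\kappa^2\mathcal R(W,J,\eta\mathrm L)$.*

*Proof:* See Appendix C.

In this setting, error $\varepsilon$ at any depth therefore yields error $O(\kappa^2\sqrt\varepsilon/\ell)$ at depth one.

### B. Sharp Converse Under a Depth Cap

A network of similar clusters joined by weak links gives no converse, because the designer can delete those links. We use a network in which similar clients reach one another only through dissimilar ones.

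**Definition 3 (Necklace Network).** Fix $\beta>0$, $n\ge1$, and $m\ge3$. Take $m$ groups of $n$ *leaves* and $m$ *hubs*. Join hub $k$ to all leaves of groups $k$ and $k+1$, cyclically. Put $\alpha=\pi/m$, $\varrho=\beta/\sin^2\alpha$, and $c=m\varrho$.

The optima are $\theta_i^*=(x_i,c)\in\mathbb R^3$. For leaves of group $k$, $x_i$ is the $k$th vertex of a centered regular $m$-gon of circumradius $\varrho$. Each hub lies at the midpoint of its two groups.

**Lemma 2 (Risk on the Necklace).** *Fix $\beta$ and $J_{\max}$.*

*(i) Give all links the same similarity $S<1$. As $\tau\to0$, we have $\chi\to1$ and $\omega\to1$. For every $t>0$,*

$$
\limsup_{\tau\to0}\ \inf_J\mathcal R(W,J,1)\le\beta^2t^2+e^{-2t}+2/n .
$$

*(ii) With the infimum over all admissible $W'$, all $J'\le J_{\max}$, and all $p'\in(0,1]$,*

$$
\liminf_{n\to\infty}\ \liminf_{m\to\infty}\ \inf\mathcal R(W',J',p')
\ge g(\beta):=\min_{T\ge0}\Big\{\beta^2T^2+\frac1{(1+T)^2}\Big\}.
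$$

*Proof:* See Appendix D.

For the same bias, the variance decays exponentially under deep aggregation and only quadratically under a cap.

**Theorem 2 (Sharpness for Every Depth Cap).** *For every $J_{\max}$ and every sufficiently small $\varepsilon$, there is a planar network with the following properties. A softmax matrix with $\chi\le1+\varepsilon$ and $\omega\ge1/2$ achieves risk at most $\varepsilon$ at some depth. All admissible $W'$, all $J'\le J_{\max}$, and all $p'\in(0,1]$ satisfy*

$$
\mathcal R(W',J',p')\ge(4-o(1))\frac{\sqrt\varepsilon}{\ln(1/\varepsilon)} .
$$

*The term $o(1)$ depends only on $\varepsilon$.*

*Proof:* See Appendix E.

Theorems 1 and 2 match. In the worst case, raising the cap from one to any fixed number does not even improve the leading constant.

### C. Converse for Arbitrary Local Averaging

The necklace has high-degree hubs and distant neighboring optima, and it requires a large depth. The order of the gap persists without these features.

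**Theorem 3 (Separation on Three-Regular Networks).** *For every $K\ge1$ there are constants $c_K,C_K>0$ such that, for all sufficiently small $\varepsilon$, some connected three-regular network satisfies the following.*

1. *It has $N\le\varepsilon^{-C_K}$ clients, and adjacent optima are at distance at most one.*
2. *With $A$ the adjacency matrix, the softmax matrix $W=(3I+A)/6$ satisfies $\mathcal R(W,J_0,1)\le\varepsilon$ at depth $J_0=\lceil18\ln(2/\varepsilon)\rceil$.*
3. *Every $K$-hop averaging rule has risk at least $c_K\sqrt\varepsilon/\ln(1/\varepsilon)$.*

*Proof:* See Appendix F.

The optima are arranged so that any accurate rule must imitate simple random walk. Low variance requires that walk to be long. Since the optima lie on a sphere, a long walk creates bias.

### D. Improving the Exponent With Signed Weights

The matrix $I-(I-W)^k$ preserves the network mean and costs $k$ exchanges, as $W^k$ does. For $k=2$ it is Tukey's twicing operator $2W-W^2$ [14], and higher powers correspond to iterated Laplacian regularization [15]. We compare this known filter with unlimited depth.

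**Theorem 4 (Signed Aggregation).** *Let $W$ be a softmax matrix with $\omega\ge1/2$ and $\mathcal R(W,J,p)\le\varepsilon$. Fix $k\ge1$, and replace $W^J$ in (2) by $I-(I-W)^k$. For sufficiently small $\varepsilon$, some $p'$ gives risk*

$$
O_k\Big(\chi\,\big(\varepsilon/\ln^2(1/\varepsilon)\big)^{k/(k+1)}\Big).
$$

*Proof:* See Appendix G.

This applies to the networks of Theorems 2 and 3. On each, two signed steps outperform the entire capped class by a polynomial factor.

**Remark 1 (Scope).** The results concern steady states of time-invariant protocols, with tuning allowed to depend on the instance. A time-varying schedule can emulate depth by suspending local training. The converses are worst-case statements and do not imply a large gap on a particular random geometric network.

## V. Numerical Illustration

Table II evaluates the two expressions in Lemma 2 as $n\to\infty$, with $t$ optimized. The entries come from these formulas; no training experiment is reported. The separation is already substantial at moderate accuracy.

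**Table II. Limiting Risk Bounds on the Necklace**

| $\beta$ | Unlimited depth (upper bound) | Capped depth, any admissible weights (lower bound) | Ratio |
|---|---|---|---|
| $10^{-1}$ | $5.83\times10^{-2}$ | $1.44\times10^{-1}$ | 2.5 |
| $10^{-2}$ | $1.93\times10^{-3}$ | $1.81\times10^{-2}$ | 9.4 |
| $10^{-3}$ | $4.21\times10^{-5}$ | $1.94\times10^{-3}$ | 46 |

## VI. Conclusion

Retuning recovers part of the benefit of aggregation depth, and we have determined the worst case exactly. On nearly balanced networks, a risk of $\varepsilon$ under unlimited depth becomes $(4+o(1))\sqrt\varepsilon/\ln(1/\varepsilon)$ under any fixed cap. Directed averaging and client-specific learning rates do not remove the gap, whereas signed weights improve its exponent. The best dependence of $c_K$ on $K$ and the optimality of the exponent in Theorem 4 remain open.

## Appendix

### A. Proof of Lemma 1

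The cases $\lambda\in\{0,1\}$ are immediate. For $0<\lambda<1$, put $v=s(\lambda^{-1}-1)$. Then

$$
1/\phi=1+(\lambda^{-J}-1)/p,\qquad 1/\psi=1+Tv .
$$

Bernoulli's inequality, applied with exponents $J$ and $1/p$, gives $1+v\le1/\phi\le\lambda^{-s}$. Hence

$$
1-\phi\ge\frac v{1+v},\qquad \ln(1/\phi)\le s\ln(1/\lambda)\le v. \tag{4}
$$

Both claims follow, since $1-\psi\le Tv/(1+v)$ and $\psi\le\min\{1,1/(Tv)\}$.

Now let $\lambda=-\nu$ with $0<\nu\le1-2\omega$. Formula (3) gives $|\psi|\le p'\nu\le1$ and $p\nu^J/2\le|\phi|\le\nu$. Therefore $1-\psi\le2\le2\omega T\le T(1-\phi)$. Since $\ln(2/p)\le1/p$,

$$
\ln(1/|\phi|)\le s\big(1+\ln(1/\nu)\big)\le s/\nu .
$$

Multiplying by $|\psi|\le\nu/(Ts)$ completes the proof. ∎

### B. Proof of Theorem 1

Let $D=\operatorname{diag}(d_j)$. The matrix $\widetilde W=D^{-1/2}WD^{1/2}$ is symmetric. Its eigenvalues lie in $[2\omega-1,1]$, by Gershgorin's theorem applied to the columns of $W$. Let $\phi$ and $\psi$ be the filters of Lemma 1, with values $\phi_l,\psi_l$ at these eigenvalues.

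*Bias.* Expanding $D^{-1/2}\Theta^*$ in an eigenbasis of $\widetilde W$ gives

$$
\|(I-\psi(W))\Theta^*\|_F^2\le\chi T^2\|(I-\phi(W))\Theta^*\|_F^2\le\chi T^2N\varepsilon. \tag{5}
$$

*Variance.* For any filter $f$, we have $f(W)_{ij}=\sqrt{d_i/d_j}\,f(\widetilde W)_{ij}$. Pairing the entries $(i,j)$ and $(j,i)$ yields

$$
\sum_lf_l^2\le\|f(W)\|_F^2\le\chi\sum_lf_l^2. \tag{6}
$$

In particular, $\sum_l\phi_l^2\le N\varepsilon$. Split the eigenvalues into three classes.

- If $\phi_l^2\le\varepsilon\ell^3$, then $\psi_l^2\le4T^{-2}(\ell-3\ln\ell)^{-2}$.
- At most $N\ell^{-3}$ eigenvalues have $\varepsilon\ell^3<\phi_l^2\le e^{-2}$. For these, $\psi_l^2\le T^{-2}$.
- At most $Ne^2\varepsilon$ eigenvalues have $\phi_l^2>e^{-2}$. For these, $\psi_l^2\le1$.

Consequently,

$$
\mathcal R(W,1,p')\le\chi\Big(T^2\varepsilon+\frac{4+o(1)}{T^2\ell^2}+e^2\varepsilon\Big).
$$

Take $T^2=2/(\ell\sqrt\varepsilon)$. The hypothesis ensures $T\ge1/\omega$. ∎

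### C. Proof of Proposition 1

A round is a contraction, so it has a unique fixed point $\Theta$. Put $p=\eta\mathrm L$, $y_i=\theta_i^*+\xi_i$, and

$$
\Delta_i(\theta)=\theta-\theta_i^*-\big(\nabla\mathcal L_i(\theta)-\nabla\mathcal L_i(\theta_i^*)\big)/\mathrm L .
$$

A gradient step of size $1/\mathrm L$ is $(1-1/\kappa)$-Lipschitz, so $\|\Delta_i(\theta)\|\le(1-1/\kappa)\|\theta-\theta_i^*\|$. Also,

$$
\theta-\eta\nabla\mathcal L_i(\theta)=(1-p)\theta+p\big(y_i+\Delta_i(\theta)\big).
$$

Hence $\Theta=H(Y+\Delta(\Theta))$. Since $\|H\|_2\le1$, we get $\|\Theta-HY\|_F\le(1-1/\kappa)\|\Theta-\Theta^*\|_F$. The triangle inequality gives

$$
\kappa^{-1}\|\Theta-\Theta^*\|_F\le\|HY-\Theta^*\|_F\le2\|\Theta-\Theta^*\|_F .
$$

Square and take expectations. ∎

### D. Proof of Lemma 2

*Part (i).* Let $L$ be half the graph Laplacian. The two hubs adjacent to leaf $i$ have mean position $x_i\cos^2\alpha$. Thus the rows of $L\Theta^*$ have norm $\beta$ at leaves, and they vanish at hubs.

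Every zero-sum vector supported on one group is an eigenvector of $L$ with eigenvalue one. These account for all but $2m$ of the $N=m(n+1)$ eigenvalues. By (1), the operator $e^{-tL}$ has risk at most $\beta^2t^2+e^{-2t}+2/n$.

Put $a=e^{(S-1)/\tau}$. As $a\to0$, we have $W=I-2aL+O(a^2)$ and $\chi,\omega\to1$. Taking $J=\lceil t/(2a)\rceil$ gives $W^J\to e^{-tL}$.

*Part (ii).* We drop the primes and assume $\mathcal R\le1$, as we may because $g(\beta)\le1$. Fix $n>4J_{\max}^2$. All asymptotic notation refers to $m\to\infty$ and is uniform over the protocol. Adjacent optima are at distance $h=\varrho\sin\alpha$, so $h\asymp m$ and $h^2=\beta\varrho$.

*a) Reduction to one aggregation step.* Define

$$
B=(I-H)\Theta^*,\quad V=\Theta^*-(1-p)B,\quad
\Sigma=\sum_{k=0}^{J-1}W^k,\quad Z=\Sigma V/J .
$$

The fixed-point equation gives $(I-W^J)V=pB$. Therefore

$$
(I-W)Z=(p/J)B. \tag{7}
$$

We claim that $\|\Sigma^{-1}\|_2=O(1)$. Admissibility lets us write $W=\omega_0I+(1-\omega_0)W_0$, where $\omega_0=1/(2n+1)$ and $W_0$ is nonnegative and column-stochastic. A ball of radius $k$ has at most $(2k+1)n$ vertices, so

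$$
\|W_0^k\|_2^2\le\|W_0^k\|_1\|W_0^k\|_\infty\le(2k+1)n .
$$

The same bound holds for $W^k$. Factor $\Sigma=\prod_\zeta(W-\zeta I)$ over the $J$th roots of unity $\zeta\ne1$. Each satisfies $|\zeta-\omega_0|>1-\omega_0$. The Neumann series for $(W-\zeta I)^{-1}$ in powers of $W_0$ is therefore bounded independently of $m$, which proves the claim.

Since $\|B\|_F\le\sqrt N$, the matrix $(I-W)V=p\Sigma^{-1}B$ has norm $O(\sqrt m)$. Telescoping each difference $W^kV-V$ gives

$$
\|Z-\Theta^*\|_F=O(\sqrt m)=o(h). \tag{8}
$$

*b) Bias.* Write row $i$ of $Z$ as $(z_i,cs_i)$ and put $\tilde z_i=z_i/s_i$, the ratio used in push-sum [16]. By (8), uniformly in $i$,

$$
s_i=1+O(\sqrt m/c),\qquad \|\tilde z_i-x_i\|=o(h).
$$

Let $b=\|B\|_F/\sqrt N$ and $\Lambda=pNb/J\le N$. By (7) and Cauchy–Schwarz,

$$
\sum_i\|((I-W)z)_i\|\le\Lambda,\qquad \sum_i|((I-W)s)_i|\le\Lambda/c .
$$

Expanding the square and using the unit column sums gives

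$$
\sum_{i,j}w_{ij}s_j\|\tilde z_i-\tilde z_j\|^2
=2\sum_i\langle\tilde z_i,((I-W)z)_i\rangle-\sum_i((I-W)s)_i\|\tilde z_i\|^2. \tag{9}
$$

The right side is at most $(2+o(1))\varrho\Lambda$, because $\varrho/c=1/m$.

Put $q_j=1-w_{jj}$. Let $F_{\rm leaf}$ and $F_{\rm hub}$ be the sums of $q_js_j$ over leaves and hubs, respectively. The left side of (9) is $(1+o(1))h^2(F_{\rm leaf}+F_{\rm hub})$. Summing $(I-W)s$ over the leaves shows that $|F_{\rm leaf}-F_{\rm hub}|\le\Lambda/c$. Hence

$$
T:=\frac J{pN}\sum_{j\text{ leaf}}q_j\le(1+o(1))\frac b\beta. \tag{10}
$$

There are only $m$ hubs, so $F_{\rm hub}\le(1+o(1))m$. It follows that $\sum_{j\text{ leaf}}q_j\le2m$ for large $m$.

*c) Variance.* Keeping only the paths in (3) that stay at $j$ gives

$$
H_{jj}\ge\frac{w_{jj}^J}{1+(1-p)(1-w_{jj}^J)/p}\ge\frac{1-Jq_j}{1+Jq_j/p}.
$$

All but at most $2m\sqrt n$ leaves have $q_j\le n^{-1/2}$. These leaves form a fraction $f\ge(n-2\sqrt n)/(n+1)$ of the clients. Jensen's inequality over them yields

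$$
\frac1N\|H\|_F^2\ge\frac{f(1-J_{\max}/\sqrt n)^2}{(1+T/f)^2}
\ge\frac{f^3(1-J_{\max}/\sqrt n)^2}{(1+T)^2}.
$$

Add the squared bias $b^2\ge(1-o(1))\beta^2T^2$ from (10). Then let $m\to\infty$, followed by $n\to\infty$. ∎

### E. Proof of Theorem 2

Set $t=(\ell+\ln\ell)/2$ and $\beta=\sqrt{\varepsilon(1-3/\ell)}/t$. By Lemma 2(ii), we can choose $n\ge2\ell/\varepsilon$ and then $m$ so that every capped protocol has risk at least $(1-1/\ell)g(\beta)$.

The bound in Lemma 2(i) is at most $\varepsilon(1-1/\ell)$. A sufficiently small temperature therefore gives the required softmax matrix.

It remains to estimate $g$. If $T\le\beta^{-1/4}$, then $(1+T)^{-2}\ge\sqrt\beta/4\ge2\beta$ for small $\beta$. Otherwise,

$$
\beta^2T^2+(1+T)^{-2}\ge\frac{2\beta T}{1+T}\ge\frac{2\beta}{1+\beta^{1/4}} .
$$

Thus $g(\beta)\ge(2-o(1))\beta=(4-o(1))\sqrt\varepsilon/\ell$. ∎

### F. Proof of Theorem 3

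Constants $C$ and implied constants depend only on $K$. We use four standard facts.

- There are bipartite cubic graphs with arbitrarily large girth and edge expansion bounded below by a positive absolute constant. One may take the cubic Ramanujan graphs of [17] or their bipartite double covers.
- For every $g$, there is a cubic graph of girth at least $g$ with $2^{O(g)}$ vertices [18]. A double cover makes it bipartite.
- The adjacency operator of the infinite cubic tree has norm $2\sqrt2$ [19].
- The distance to a nonempty polyhedron is at most a constant, depending on its defining system, times the violation of that system [20].

The construction uses harmonic realizations of abelian covers [21]. Step c) uses the local stopping rule of Lovász and Winkler [22].

*a) Construction.* Fix a bipartite cubic graph $G_1$ of girth greater than $2K+1$ that remains connected after deleting any ball of radius $K-1$. An expander of sufficiently large girth has this property. Indeed, each remaining component has minimum degree at least two, so its size is at least the girth. If there were two components, the smaller would have at most $3\cdot2^{K-1}$ boundary edges, contradicting expansion.

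Let $G_1$ have $d$ edges. For each oriented edge $e$, project its signed indicator in $\mathbb R^d$ orthogonally onto the cycle space. These projections are rational, so a common multiple turns them into integer vectors $g_e$. The kernel of the projection consists exactly of gradients of vertex functions. In particular, the three vectors $g_e$ leaving any vertex sum to zero.

Take a bipartite cubic graph $G_2$ with girth greater than $2J_0$ and $2^{O(J_0)}$ vertices. Properly color the edges of both graphs with three colors. On $V(G_1)\times V(G_2)\times\mathbb Z_m^d$, join $(v,w,x)$ to $(v',w',x+g_{vv'})$ whenever $vv'$ and $ww'$ have the same color. Let $G$ be a connected component. It is cubic, and its girth is at least that of each factor.

Put $\alpha=2\pi/m$ and $h=1/\max_e\|g_e\|$. For $i=(v,w,x)$, define

$$
\theta_i^*=\frac h\alpha\big(e^{\mathrm i\alpha x_1},\dots,e^{\mathrm i\alpha x_d}\big)\in\mathbb C^d\cong\mathbb R^{2d}.
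$$

All optima have norm $\varrho=h\sqrt d/\alpha$, and adjacent optima are at distance at most one. For $j$ within distance $K$ of $i$, let $\gamma_{ij}$ be the sum of the $g_e$ along the shortest path from $i$ to $j$. Taylor expansion gives

$$
\theta_j^*-\theta_i^*=hU_i\gamma_{ij}+O(\alpha), \tag{11}
$$

where $U_i=\operatorname{diag}(\mathrm ie^{\mathrm i\alpha x_l})$ is an isometry.

*b) Deep aggregation.* By (11), each row of $(I-W)\Theta^*$ has norm at most $C_0\alpha$, with $C_0$ depending only on $K$. Choose the least $m$ such that $C_0\alpha J_0\le\sqrt{\varepsilon/2}$. Then $\alpha\asymp\sqrt\varepsilon/\ell$ and $N\le\varepsilon^{-C}$.

Telescoping bounds the squared bias of $W^{J_0}$ by $\varepsilon/2$. Since the girth exceeds $2J_0$,

$$
(W^{2J_0})_{ii}\le\Big(\frac{3+2\sqrt2}6\Big)^{2J_0}\le e^{-J_0/18}\le\varepsilon/2 .
$$

This bounds the variance and proves claims 1 and 2.

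*c) Balanced rows are stopped random walks.* Let $Q$ be a probability vector on the ball of radius $K$ around $i$, with $Q_i=0$. Call it *balanced* if $\sum_jQ_j\gamma_{ij}=0$. The uniform distribution on the three neighbors is balanced.

Identify the ball with its image in $G_1$, and send flow $Q_j$ along the path from $i$ to each $j$. If $Q$ is balanced, the total flow projects to zero. It therefore equals $\varphi(l)-\varphi(l')$ on each oriented edge $ll'$, for some function $\varphi$.

The flow vanishes on the connected graph left after deleting the ball of radius $K-1$, so we may take $\varphi=0$ there. Outward flows lie in $[0,1]$, hence $0\le\varphi\le K$. With $A_1$ the adjacency matrix of $G_1$, flow conservation reads

$$
\nu:=Q+3\varphi=\delta_i+A_1\varphi. \tag{12}
$$

Run simple random walk from $i$. At each visit to $l$, continue with probability $3\varphi(l)/\nu(l)$, interpreted as zero if $\nu(l)=0$. The walk stops no later than its first arrival at distance $K$. Its expected visit counts are thus the unique solution of their balance equations, and (12) shows that this solution is $\nu$. The stopping position has law $Q$. The walk takes at least one step, and its mean duration is $3\sum_l\varphi(l)\le C$.

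A point mass at $j\ne i$ cannot be balanced. Summing its flow along an outward path through $j$ would give $\varphi(i)>0$, while another branch would give $\varphi(i)=0$. Since $\gamma_{ij}$ is an integer vector,

$$
\|\gamma_{ij}\|\ge1\qquad(j\ne i). \tag{13}
$$

*d) Accurate rules have nearly balanced rows.* A $K$-hop rule has a nonnegative row-stochastic steady-state operator satisfying $H=P\Pi+P(I-\Pi)H$. Solving row $i$ for $H_i$ gives

$$
H_i=a_i+\sum_{j\ne i}b_{ij}H_j .
$$

The vectors $a_i,b_i$ are nonnegative, are supported within distance $K$, and have combined mass one. Since $a_i\le H_i$ entrywise, $\sum_ja_{ij}\le C\|H_i\|$.

Let $u_i$ be row $i$ of $H\Theta^*$. Define

$$
e_i=\max_{\operatorname{dist}(i,j)\le K}\|u_j-\theta_j^*\|,\qquad f_i=e_i+\|H_i\|+\alpha .
$$

Balls have bounded size, so (1) and Cauchy–Schwarz give

$$
\bar f:=\frac1N\sum_if_i\le C\sqrt{\mathcal R}+\alpha. \tag{14}
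$$

We also have

$$
u_i=\sum_ja_{ij}\theta_j^*+\sum_{j\ne i}b_{ij}u_j. \tag{15}
$$

Together with (11), this implies $\|\sum_jb_{ij}\gamma_{ij}\|\le Cf_i$. Moreover, $1-\sum_jb_{ij}\le Cf_i$. The balanced vectors form a nonempty polytope, and only $|V(G_1)|$ such polytopes occur. By [20], there are balanced vectors $Q^{(i)}$ with

$$
\|b_i-Q^{(i)}\|_1\le Cf_i. \tag{16}
$$

*e) A martingale bound.* Start a chain $X$ at a uniform vertex. From $i$, it moves to $j$ with probability $b_{ij}$, or terminates with value $\theta_j^*$ with probability $a_{ij}$. Let $M_s=u_{X_s}$ before termination, and let $M_s$ be the terminal value afterward.

By (15), $M$ is a martingale. Also, $\|M_s\|\le\varrho$ because $H$ is row-stochastic. For every $t$, orthogonality of increments gives

$$
\sum_{s<t}\mathbb E\|M_{s+1}-M_s\|^2
\le\varrho^2-\frac1N\sum_i\|u_i\|^2\le2\varrho\sqrt{\mathcal R}. \tag{17}
$$

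Suppose $\mathcal R\le\delta\alpha$ for a small constant $\delta>0$, and take $t=\lceil\alpha^{-1/2}\rceil$. Let $\bar X$ start at $X_0$ and have transition rows $Q^{(i)}$. By step c), we can realize it as $\bar X_s=Z_{\sigma_s}$. Here $Z$ is a stationary simple random walk, the stopping times $\sigma_s$ increase strictly, and $\mathbb E\sigma_t\le Ct$. Choose an integer $t'=O(t)$ with $\Pr(\sigma_t>t')\le1/4$.

Couple $X$ to $\bar X$ by accepting a move $i\to j$ with probability $\min\{1,b_{ij}/Q^{(i)}_j\}$. At the first rejection, $X$ uses its residual transition law and then continues independently. Call step $s$ *bad* if its move is rejected or $e_{\bar X_s}>h/4$. By (16), the probability of this, given the past up to $\sigma_s$, is at most $Cf_{\bar X_s}$. Since each $Z_l$ is uniform, (14) gives

$$
\Pr(\text{some step }s<t\text{ is bad})
\le\frac14+C\,\mathbb E\sum_{l=0}^{t'}f_{Z_l}
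\le\frac14+C(\sqrt\delta+\sqrt\alpha)\le\frac12
$$

for sufficiently small $\delta$ and $\alpha$.

If no step is bad, (11) and (13) show that each of the first $t$ increments of $M$ has norm at least $h-O(\alpha)-h/2\ge h/4$. Thus (17) yields

$$
\frac{h^2}{32\sqrt\alpha}\le2\varrho\sqrt{\delta\alpha}=\frac{2h\sqrt{d\delta}}{\sqrt\alpha},
$$

which is false for small $\delta$. Hence $\mathcal R>\delta\alpha\ge c_K\sqrt\varepsilon/\ell$. ∎

### G. Proof of Theorem 4

The eigenvalues of $W$ lie in $[0,1]$. Put $x=1-\lambda$, $s=J/p$, and $p'=(Ts)^{-k}$ with $T\ge1$. The new steady-state filter is

$$
\psi=\frac{p'(1-x^k)}{p'+(1-p')x^k}\in[0,1].
$$

It agrees with $\phi=\phi_{J,p}(\lambda)$ at $\lambda\in\{0,1\}$. Its denominator is at least $\max\{p',x^k\}$. For $0<\lambda<1$, (4) therefore gives

$$
1-\psi\le\min\{1,Tsx\}\le2T(1-\phi).
$$

Next, $1-x^k\le k\lambda$ and $\ln(1/\lambda)\le k(\lambda^{-1/k}-1)\le kx\lambda^{-1/k}$. Using (4) again,

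$$
\psi\le\frac{k\lambda}{(Tsx)^k}\le\frac{k^{k+1}}{(T\ln(1/\phi))^k}.
$$

Argue as in (5) and (6), splitting the eigenvalues at $\phi^2=\sqrt\varepsilon$ and $\phi^2=e^{-2}$. The risk is at most

$$
O_k\Big(\chi\big[T^2\varepsilon+(T\ell)^{-2k}+\sqrt\varepsilon\,T^{-2k}+\varepsilon\big]\Big).
$$

Taking $T^{2k+2}=1/(\varepsilon\ell^{2k})$ completes the proof. ∎

## References

[1] L. Yin, T. Lv, W. Li, X. Yu, and X. He, "Decentralized federated learning for heterogeneous multi-task semantic communication," arXiv:2608.15256, 2026.

[2] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, 2019.

[3] A. Hashemi *et al.*, "On the benefits of multiple gossip steps in communication-constrained decentralized federated learning," *IEEE Trans. Parallel Distrib. Syst.*, 2022.

[4] R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, "Multitask learning over graphs: An approach for distributed, streaming machine learning," *IEEE Signal Process. Mag.*, 2020.

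[5] V. Xu, L. Wang, C. Leng, and F. He, "Data-topology compatibility enables personalization in decentralized learning," arXiv:2610.15126, 2026.

[6] N. Keriven, "Not too little, not too much: A theoretical analysis of graph (over)smoothing," in *Proc. NeurIPS*, 2022.

[7] P. S. Dhillon, D. P. Foster, S. M. Kakade, and L. H. Ungar, "A risk comparison of ordinary least squares vs ridge regression," *J. Mach. Learn. Res.*, 2013.

[8] A. Ali, J. Z. Kolter, and R. J. Tibshirani, "A continuous-time view of early stopping for least squares regression," in *Proc. AISTATS*, 2019.

[9] J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu, "Risk comparisons in linear regression: Implicit regularization dominates explicit regularization," arXiv:2509.17251, 2025.

[10] J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu, "Principal component regression dominates all monotone spectral filters for linear regression," arXiv:2609.39440, 2026.

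[11] N. García Trillos and R. Murray, "A maximum principle argument for the uniform convergence of graph Laplacian regressors," arXiv:1901.10089, 2019.

[12] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," in *Proc. NeurIPS*, 2016.

[13] A. Green, S. Balakrishnan, and R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," in *Proc. AISTATS*, 2021.

[14] J. W. Tukey, *Exploratory Data Analysis*. Addison-Wesley, 1977.

[15] X. Zhou and M. Belkin, "Semi-supervised learning by higher order regularization," in *Proc. AISTATS*, 2011.

[16] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

[17] M. Morgenstern, "Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$," *J. Combin. Theory Ser. B*, 1994.

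[18] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[19] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, 1959.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[21] M. Kotani and T. Sunada, "Standard realizations of crystal lattices via harmonic maps," *Trans. Amer. Math. Soc.*, 2001.

[22] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains," in *Proc. STOC*, 1995.
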